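\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,booktabs,amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Observational Data Cannot Replace Conditional Queries\\ for Learning Low Rank Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
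Barik and Honorio learn Bayesian networks with low rank conditional probability tables by querying a black-box, and ask whether observational data could be used instead. We prove a superpolynomial separation between the two kinds of access. We study low rank networks in which every node consults fewer than one parent on average, with no restriction on in-degree, out-degree or depth, and no faithfulness or positivity assumption. With the black-box, we learn the distribution of every such network in polynomial time. With observational data, we learn it in time $n^{\calO(\log n)}$, and we prove that statistical query algorithms have complexity $n^{\Omega(\sqrt{\log n/\log\log n})}$, already at rank $4$. A polynomial time learner would also detect noisy sparse parities. The lower bound comes from fully observed networks of fixed rank that are different and yet have identical marginals up to any prescribed order.
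\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The usual way to keep a Bayesian network small is to bound the number of parents. \citet{barik2019} proposed a more flexible one. A node may have any number of parents, provided that its conditional probability table (CPT) is a sum of small tables. They call such a CPT \emph{low rank}. Their learning method needs a black-box that samples a node conditionally on an assignment chosen by the learner. Such access is often unavailable, and their paper ends by asking whether it can be removed.

There is good reason to expect that it can. Once the ordering of the nodes is known, each table is found by a regression that involves only marginals of bounded order. For networks of in-degree $d$, the marginals of order $d+1$ determine the distribution even when the ordering is unknown. We show that low rank networks behave differently.

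\paragraph{Related work.}
The method of \citet{barik2019} repeatedly finds and removes terminal nodes. It is analyzed for rank $2$, under faithfulness and under the assumption that no non-terminal node passes their test for terminal nodes. Other polynomial time methods also rest on identifiability conditions, such as the entropy conditions of \citet{gao2021}. \citet{mesters2026} prove generic identifiability for linear models with mean independent noise.

Without such conditions the graph is not identifiable, and one asks for the distribution instead \citep{kearns1994}. For bounded in-degree, polynomially many samples suffice, by a search that takes exponential time \citep{brustle2020}. Polynomial time is known for trees \citep{chow1968}, for a given chordal skeleton \citep{bhatt2024b}, and, with a factor graph as output, for positive models of bounded in-degree and out-degree \citep{abbeel2006}. Finding a network with few parameters is NP-hard \citep{chickering2004,bhatt2024a}, but this does not exclude learners that output a larger network.

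Lower bounds based on parities are known for models with interactions of growing order \citep{bresler2014} and for models with hidden variables \citep{kearns1994,mossel2006,bresler2019}. Our networks have fixed rank and no hidden variables.

We borrow three ideas. Writing a conditional probability as a mixture of rules with short memory, and simulating it backwards, goes back to \citet{kalikow1990} and \citet{comets2002}; see also the recursive sampler of \citet{anand2022}. Cancelling Fourier coefficients from the top degree downwards, with one new unit for each, was used for hidden units by \citet{bresler2019}. Counting statistical queries by Parseval's identity is due to \citet{blum1994}.

\paragraph{Contribution.}
We work with \emph{subcritical} low rank networks (Definition~\ref{def:sub}). They exist at every rank and include all rank $2$ networks with entries bounded away from $0$ and $1$. We make three contributions, summarized in Table~\ref{tab}.

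First, we give a polynomial time black-box algorithm. It also removes one node at a time, but it allows a node to be explained by nodes that were removed earlier. It therefore never gets stuck, even after removing non-terminal nodes.

Second, we show that it is enough to check these explanations against functions of $\calO(\log n)$ variables. This gives a quasi-polynomial algorithm for observational data.

Third, we show that no bounded number of variables is enough. We construct subcritical networks of rank $4$ whose graph affects the data only through one parity of high order. Hence the answer to the question of \citet{barik2019} is negative for this class. The answer is unconditional for statistical query algorithms, and holds for all algorithms if noisy sparse parities are hard.

\begin{table}[h]
\centering\small
\caption{Learning a network on $n$ nodes. Our bounds are for fixed rank, fixed $\gamma<1$ and accuracy $1/n$. The lower bounds count statistical queries (SQ) of inverse polynomial tolerance.}
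\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
Result & Networks & Access & Time\\
\midrule
\citet{barik2019} & rank $2$, faithful, identifiable & black-box & $\poly(n)$, finds the graph\\
Theorem~\ref{thm:bb} & any rank, subcritical & black-box & $\poly(n)$\\
Theorem~\ref{thm:obs} & any rank, subcritical & observational, SQ & $n^{\calO(\log n)}$\\
Theorem~\ref{thm:sq} & rank $4$, subcritical & SQ & $n^{\Omega(\sqrt{\log n/\log\log n})}$\\
Theorem~\ref{thm:sq} & rank $3$ & SQ & $n^{\Omega(\log n)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Let $V=\{1,\dots,n\}$ and let $X$ take values in $\{0,1\}^V$. A Bayesian network consists of a directed acyclic graph (DAG) on $V$ and tables $p_i^*:\{0,1\}^V\to[0,1]$, where $p_i^*$ depends only on the parents of $i$. Its distribution $\calP$ is obtained by visiting the nodes in a topological order $\prec^*$ and setting $X_i=1$ with probability $p_i^*(X)$.

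We write $\tv$ for total variation distance and $\psi_B(x)=(-1)^{\sum_{j\in B}x_j}$ for the Fourier basis. The vector $x^{u\leftarrow b}$ is $x$ with coordinate $u$ set to $b$, and $\partial_uF(x)=F(x^{u\leftarrow1})-F(x^{u\leftarrow0})$.

A table has rank at most $r+1$ in the sense of \citet{barik2019} if it is a sum of functions of at most $r$ parents each. We add a condition on the size of the summands.

\begin{definition}[Subcritical table]\label{def:sub}
Let $r\ge1$ and $0\le\gamma<1$. The set $\calT_{r,\gamma}$ consists of the functions $p(x)=\sum_{|S|\le r}Q_S(x_S)$ with
\[
Q_S\ge0,\qquad \sum_S\|Q_S\|_\infty\le1,\qquad \sum_S|S|\,\|Q_S\|_\infty\le\gamma .
\]
\end{definition}

Every rank $2$ table with $\max p-\min p\le\gamma$ lies in $\calT_{1,\gamma}$. Every table on $r$ parents with $\max p-\min p\le\gamma/r$ lies in $\calT_{r,\gamma}$. So does every polynomial $\frac12+\sum_{1\le|B|\le r}c_B\psi_B$ with $2\sum_B|B||c_B|\le\gamma$.

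A \emph{random gate} is a random pair $(S,g)$, where $g$ is a Boolean function of $x_S$. We write $\bE$ for expectation over gates. Every $p\in\calT_{r,\gamma}$ equals $\bE g$ for a random gate with $\bE|S|\le\gamma$. Indeed, choose $S$ with probability $\|Q_S\|_\infty$ and compare $Q_S(x_S)/\|Q_S\|_\infty$ with a uniform threshold. With the remaining probability, take $S=\emptyset$ and $g=0$. In this sense the node consults at most $\gamma$ parents on average.

Throughout the paper we put
\[
\theta=\frac{1-\gamma}2,\qquad \rho=e^{\theta/r},\qquad K=\frac{r\rho}{\theta^2}\le\frac{7r}{(1-\gamma)^2},\qquad \kappa=1-\frac1K .
\]

\begin{definition}[Tame table and locality norm]
A function $p$ is \emph{tame} if $p=\bE g$ for a random gate with $\bE\rho^{|S|}\le\kappa\rho$. For $f:\{0,1\}^V\to\mathbb R$, let $\|f\|_\rho$ be the minimum of $\sum_S\rho^{|S|}\|f_S\|_\infty$ over all decompositions $f=\sum_Sf_S(x_S)$.
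\end{definition}

Every $p\in\calT_{r,\gamma}$ is tame, because convexity gives
\[
\bE\rho^{|S|}\le1+\frac{\gamma(e^\theta-1)}r\le1+\frac{(1-2\theta)\theta(1+\theta)}r\le\rho-\frac{\theta^2}r=\kappa\rho .
\]
The norm $\|\cdot\|_\rho$ is submultiplicative and does not increase when coordinates are fixed. In particular, an optimal decomposition of $f$ can be chosen to use only variables on which $f$ depends. A tame $p$ satisfies $\|p\|_\rho\le\rho$ and $\|1-p\|_\rho\le\rho$.

\section{Method and Theoretical Analysis}

We make one assumption on the network.

\begin{assumption}[Subcritical low rank CPTs]\label{as:sub}
Every table $p_i^*$ lies in $\calT_{r,\gamma}$, where $r$ and $\gamma<1$ are known.
\end{assumption}

We compare the following forms of access. The \emph{black-box} of \citet{barik2019} takes a node $i$, a set $A$ and an assignment $x_A$, and returns independent samples from $\calP(X_i\mid X_A=x_A)$. We only submit assignments of positive probability. \emph{Observational data} are independent samples from $\calP$. A \emph{statistical query} of tolerance $\xi$ is a function $\phi$ with $|\phi|\le1$, and its answer is any number within $\xi$ of $\E_\calP\phi$ \citep{kearns1998}.

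\subsection{Problem Description}

\begin{problem}[Learning a low rank network]\label{prob}
Given access to a network with unknown DAG, output a distribution $\calQ$ with $\tv(\calP,\calQ)\le\epsilon$, in a form that can be sampled and evaluated within the running time of the learner. How does that time depend on the form of access?
\end{problem}

Our algorithms output a Bayesian network whose tables are averages of small circuits. Its graph need not be the true one, which is not identifiable even for two nodes.

\subsection{Theoretical Result}

\paragraph{Analyzing the Removal of a Node.}
Let $U$ be the set of nodes that have not been removed yet. The marginal of $X_U$ need not be a low rank network. However, if $u$ is the $\prec^*$-last node of $U$, then all other nodes of $U$ precede it, and so
\begin{equation}\label{eq:peel}
\E_\calP\big[X_u-p_u^*(X)\mid X_{U\setminus\{u\}}\big]=0 .
\end{equation}
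This holds for every $U$, although $p_u^*$ may read nodes outside $U$. We therefore remove any node that satisfies \eqref{eq:peel} with some table in $\calT_{r,\gamma}$. The result is the following object.

\begin{definition}[Rule system]
A \emph{rule system} is a total order $\prec$ on $V$ together with a tame function $p_u$ for each $u$. Write $\pred(u)=\{v:v\prec u\}$. The system is \emph{$\tau$-valid} if
\[
\big|\E_\calP[(X_u-p_u(X))f(X)]\big|\le\tau\|f\|_\infty
\]
for all $u$ and all functions $f$ of $x_{\pred(u)}$. It is \emph{locally $\tau$-valid} if this holds with $\|f\|_\rho$ in place of $\|f\|_\infty$. It is \emph{acyclic} if each $p_u$ depends only on $x_{\pred(u)}$.
\end{definition}

\paragraph{Analyzing Cyclic Rules.}
An acyclic system is a Bayesian network. We turn a general system into an acyclic one by \emph{unrolling}. For a node $v$, start with $F(x)=x_v$ and $A=\{v\}$. While $A\not\subseteq\pred(v)$, let $u$ be the $\prec$-last node of $A$, draw a fresh gate $(S,g)$ of $p_u$, and substitute:
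\begin{equation}\label{eq:sub}
F(x)\ \leftarrow\ F\big(x^{u\leftarrow g(x)}\big),\qquad A\ \leftarrow\ (A\setminus\{u\})\cup S .
\end{equation}
The same node may be substituted many times. Let $m_v$ be the expectation of the final $F$. The \emph{unrolled network} has order $\prec$ and tables $m_v$.

\begin{theorem}\label{thm:valid}
The unrolled network $\calQ$ of a $\tau$-valid rule system satisfies $\tv(\calP,\calQ)\le nK\tau$.
\end{theorem}

Validity involves functions of all the predecessors, and we use the black-box to check it. Local validity is much weaker, and for an arbitrary $\calP$ it gives no control of total variation. The next theorem shows that it suffices when $\calP$ is subcritical in \emph{some} order.

\begin{theorem}\label{thm:local}
Under Assumption~\ref{as:sub}, the unrolled network $\calQ$ of a locally $\tau$-valid rule system satisfies $\tv(\calP,\calQ)\le24n^2K\sqrt\tau$.
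\end{theorem}

The proof passes from the true order to the learned order by adjacent transpositions. The cost of each transposition is a function of small locality norm, and this function can serve as its own test. All proofs are in the appendix.

\subsection{Algorithm}

We measure the violation of \eqref{eq:peel} by one of two scores:
\begin{align*}
J_{\rm bb}(U,u,p)&=\E_\calP\Big|\E_\calP\big[X_u-p(X)\mid X_{U\setminus\{u\}}\big]\Big|,\\
J_{\rm obs}(U,u,p)&=2^{D/2}\max_{B\subseteq U\setminus\{u\},\ |B|\le D}\big|\E_\calP[(X_u-p(X))\psi_B(X)]\big| .
\end{align*}
The integer $D$ and the empirical versions $\hat J$ are specified in Appendices~\ref{app:bb} and~\ref{app:obs}. The set $\calT_{r,\gamma}$ is described by the linear constraints $0\le Q_S\le\lambda_S$, $\sum_S\lambda_S\le1$ and $\sum_S|S|\lambda_S\le\gamma$. Hence, for each $u$, the minimization in Algorithm~\ref{alg} is a linear program.

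\begin{algorithm}[h]
\caption{learnNetwork$(V)$}\label{alg}
$U\leftarrow V$\;
\While{$U\ne\emptyset$}{
 choose $u\in U$ and $p_u\in\calT_{r,\gamma}$ that minimize $\hat J(U,u,p_u)$\;
 place $u$ after all other nodes of $U$ in the order $\prec$, and remove it from $U$\;
}
\For{$v\in V$}{unroll $v$ independently $N_0$ times, and let $\hat m_v$ be the average of the final circuits\;}
\Return the Bayesian network with order $\prec$ and tables $\hat m_v$\;
\end{algorithm}

\section{Analysis in Finite Sample Regime}

\subsection{With Access to the Black-box}

\begin{theorem}\label{thm:bb}
Under Assumption~\ref{as:sub}, with probability at least $1-\delta$, Algorithm~\ref{alg} with the score $J_{\rm bb}$ solves Problem~\ref{prob} using $n^{\calO(r)}\poly\big(\frac1\epsilon,\frac1{1-\gamma},\log\frac1\delta\big)$ queries, samples and time.
\end{theorem}

\subsection{With Observational Data Only}

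\paragraph{Sample and Time Complexity.}

\begin{theorem}\label{thm:obs}
Fix $r$ and $\gamma<1$. Under Assumption~\ref{as:sub}, with probability at least $1-\delta$, Algorithm~\ref{alg} with the score $J_{\rm obs}$ solves Problem~\ref{prob} from $\poly(n/\epsilon)\log\frac1\delta$ observational samples in time $n^{\calO(\log(n/\epsilon))}\poly(\log\frac1\delta)$. It can also be run with $n^{\calO(\log(n/\epsilon))}$ statistical queries of tolerance $\poly(\epsilon/n)$.
\end{theorem}

\paragraph{Hiding the Graph in a Parity.}
Take $t$ disjoint \emph{blocks} of $M$ nodes each. A \emph{transversal} is a set $B$ that contains one node from each block. Nodes outside the blocks are called \emph{auxiliary}. All nodes are observed.

\begin{theorem}\label{thm:hide}
Let $t\ge2$ be even and let $M\ge2$. There are networks $\calP_B$, indexed by the transversals, on a common set of nodes that includes an auxiliary node $Y$, and numbers $q,\eta\in(0,1)$ that depend only on $t$, with the following properties.
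\begin{enumerate}
\item In each block, the node of $B$ is the only node without parents.
\item $\calP_B(Y=1)=q$, and $\calP_B(\,\cdot\mid Y=0)$ does not depend on $B$.
\item Given $Y=1$, the auxiliary nodes take a fixed value that does not depend on $B$, and the block nodes have law $2^{-tM}(1+\eta\psi_B(x))$.
\end{enumerate}
The networks can be chosen in either of two ways:
\begin{enumerate}
\item[(a)] of rank $3$, with $\calO(t)$ auxiliary nodes and $q\eta\ge39^{-t}$;
\item[(b)] with all tables in $\calT_{3,3/4}$, with $t^{\calO(t)}$ auxiliary nodes and $q\eta\ge t^{-\calO(t^2)}$.
\end{enumerate}
\end{theorem}

These $M^t$ distributions are distinct, and they agree on every marginal of order less than $t$.

To construct them, we write $1+\eta\psi_B$ as a product of quadratic factors. Each factor is the likelihood of one child of $B$, and $Y=1$ records that all these children equal $1$. When $Y=0$, the children have left correlations of low order, which would reveal $B$. In case (b) we add further children that cancel these correlations exactly, whatever values the new children take.

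\begin{theorem}\label{thm:sq}
Suppose an algorithm makes $T$ statistical queries of tolerance $\xi$, and with probability at least $1/2$ outputs a distribution, in any representation, within total variation $1/n$ of $\calP$. If it does so for all networks with tables in $\calT_{3,3/4}$, then
\[
T/\xi^2\ge n^{\Omega(\sqrt{\log n/\log\log n})}.
\]
If it does so for all networks of rank $3$, then $T/\xi^2\ge n^{\Omega(\log n)}$. The same bounds hold for recovering the DAG of a network known to belong to the corresponding family of Theorem~\ref{thm:hide}.
\end{theorem}

In these families the black-box recovers the DAG with one query per node. Condition on $Y=1$ and on all block nodes other than $j$ being $0$. Then $X_j$ has mean $(1-\eta)/2$ if $j\in B$, and $1/2$ otherwise. Thus the separation also holds for exact structure recovery.

For general algorithms we use the \emph{noisy $s$-sparse parity} problem. The input consists of examples $(x,b)$ with $x$ uniform in $\{0,1\}^m$. One must decide whether $b$ is an independent fair coin, or the parity of $s$ unknown coordinates flipped with probability $1/4$. The known algorithms take time $m^{\Theta(s)}$ \citep{valiant2015}, and this is commonly assumed to be necessary \citep{bresler2019}.

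\begin{corollary}\label{cor}
If Problem~\ref{prob} can be solved from observational data in time $\poly(n/\epsilon)$ for networks with tables in $\calT_{3,3/4}$, then there is an absolute constant $C$ such that noisy $s$-sparse parity can be solved in time $\calO_s(m^C)$ for every odd $s$.
\end{corollary}

\paragraph{Concluding Remarks.}
Subcritical low rank networks are learnable in polynomial time with the black-box, while their statistical query complexity is superpolynomial and at most quasi-polynomial. We have not closed the gap between the exponents $\sqrt{\log n/\log\log n}$ and $\log n$. The hard networks have zeros in their tables, and we do not claim that they satisfy the identifiability assumptions of \citet{barik2019}. The lower bounds do not apply to rank $2$. We do not know whether Theorem~\ref{thm:bb} holds without subcriticality.

\appendix
\section*{Appendix}

\section{Detailed Proofs of Theorems and Lemmas}

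\subsection{The Substitution Process}

\begin{lemma}\label{lem:sub}
Let $F_0$ be a function of $x_{A_0}$. At each step $s=0,1,\dots$, depending on the history, either stop and put $T=s$, or choose $u_s\in A_s$ and a tame $p_s$, and obtain $(F_{s+1},A_{s+1})$ by \eqref{eq:sub} with a fresh gate of $p_s$. Then:
\begin{enumerate}
\item[(i)] $\Pr[T\ge s]\le\kappa^s\rho^{|A_0|}$ and $\bE\sum_{s<T}\rho^{|A_s|}\le K\rho^{|A_0|}$;
\item[(ii)] if $T\ge1$ always, then $\bE\rho^{|A_T|}\le\kappa\rho^{|A_0|}$;
\item[(iii)] $F_0(x)-\bE F_T(x)=\bE\sum_{s<T}\big(x_{u_s}-p_s(x)\big)\,\partial_{u_s}F_s(x)$ for every $x$.
\end{enumerate}
The function $\partial_{u_s}F_s$ depends only on the coordinates in $A_s\setminus\{u_s\}$.
\end{lemma}

\begin{proof}
By induction, $F_s$ depends only on $x_{A_s}$. Since $|A_{s+1}|\le|A_s|-1+|S|$, a step multiplies $\rho^{|A_s|}$ by at most $\kappa$ in conditional expectation. Hence $\bE[\rho^{|A_s|};T\ge s]\le\kappa^s\rho^{|A_0|}$, which gives (i). The stopped process is a nonnegative supermartingale, and its mean after the first step is at most $\kappa\rho^{|A_0|}$. This gives (ii).

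For (iii), note that $F_s-F_{s+1}=(x_{u_s}-g(x))\,\partial_{u_s}F_s$. Average over the fresh gate and sum over $s$. The sum converges absolutely, because $\|F_s\|_\infty\le\|F_0\|_\infty$ and $\bE T<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Let $f$ be a function of $x_{\pred(v)}$ with $|f|\le1$. While $v$ is being unrolled, $u_s$ is the last node of $A_s$ and $u_s\succeq v$. Thus $f\,\partial_{u_s}F_s$ depends only on $x_{\pred(u_s)}$. It is bounded by $1$ because $F_s$ is Boolean. Lemma~\ref{lem:sub} gives
\[
\big|\E_\calP[(X_v-m_v)f]\big|\le\tau\,\bE T\le\tau\,\bE\sum_{s<T}\rho^{|A_s|-1}\le K\tau .
\]
Choosing $f$ to be the appropriate sign, we get $\E_\calP|\calP(X_v=1\mid X_{\pred(v)})-m_v(X)|\le K\tau$. Now couple $\calP$ and $\calQ$ one node at a time in the order $\prec$. The first disagreement occurs at $v$ with probability at most $K\tau$.
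\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Call a rule system \emph{good} if it is acyclic and locally $K\tau$-valid. We identify a good system with its distribution. The true network is good, since it is $0$-valid. We join it to the unrolled network by a short sequence of good systems.

\paragraph{Step 1. Tables on intersections of prefixes.}
Call a set $Z$ \emph{closed} if $Z=U\cap U^*$, where $U$ is a prefix of $\prec$ and $U^*$ is a prefix of $\prec^*$. We claim that for closed $Z$ and $j\notin Z$ there is a tame function $m_{Z,j}$ of $x_Z$ with
\begin{equation}\label{eq:proxy}
\big|\E_\calP[(X_j-m_{Z,j})f]\big|\le K\tau\|f\|_\rho\qquad\text{for all functions $f$ of $x_Z$.}
\end{equation}
Start the substitution process from $F_0=x_j$ and $A_0=\{j\}$. If $A\not\subseteq U$, substitute the $\prec$-last node of $A$ using its learned rule. Otherwise, if $A\not\subseteq U^*$, substitute the $\prec^*$-last node of $A$ using its true table. Stop when $A\subseteq Z$, and put $m_{Z,j}=\bE F_T$. This function is tame by Lemma~\ref{lem:sub}(ii).

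At each step, $u_s$ lies outside the relevant prefix. So all of $Z\cup(A_s\setminus\{u_s\})$ precedes $u_s$ in the order of the system being used. Both systems are locally $\tau$-valid, and $\|f\,\partial_{u_s}F_s\|_\rho\le\rho^{|A_s|-1}\|f\|_\rho$. Parts (i) and (iii) of the lemma now give \eqref{eq:proxy}. The choice $U=\pred(v)$, $U^*=V$ and $j=v$ shows that the unrolled network is good.

\paragraph{Step 2. Good systems agree with $\calP$ on local functions.}
If $\mathcal R$ is good, then
\begin{equation}\label{eq:transfer}
|\E_\calP f-\E_{\mathcal R}f|\le2K^2\tau\|f\|_\rho\qquad\text{for all }f.
\end{equation}
It suffices to treat one summand $f_S$ of an optimal decomposition. Start from $F_0=f_S$ and $A_0=S$. Always substitute the last node of $A$ in the order of $\mathcal R$, using its table in $\mathcal R$, and stop when $A$ is empty. Then $\bE F_T$ is a constant. The right side of Lemma~\ref{lem:sub}(iii) has mean zero under $\mathcal R$, so this constant equals $\E_{\mathcal R}f_S$. Under $\calP$, its mean is at most $K\tau\cdot2\|f_S\|_\infty\cdot K\rho^{|S|}$ in absolute value. This proves \eqref{eq:transfer}.

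\paragraph{Step 3. One move.}
Let $\mathcal R$ and $\mathcal R'$ be good systems that have the same nodes and tables in all positions, except for at most two consecutive positions. Let $I$ be the set of nodes in those positions, and let $Z$ be the set of earlier nodes. For $y\in\{0,1\}^I$, let $W_y(x_Z)$ and $W'_y(x_Z)$ be the probabilities of $X_I=y$ given by the tables of the two systems. Both have locality norm at most $\rho^2$.

Suppose $I=\{i,j\}$, with $i$ first in $\mathcal R$. Write $W_y=a(x_Z)\,b(x_Z,y_i)$, where $a$ and $b$ are the table probabilities of $y_i$ and $y_j$. Then
\[
\one_{x_I=y}-W_y=\one_{x_i=y_i}\big(\one_{x_j=y_j}-b(x_Z,x_i)\big)+\big(\one_{x_i=y_i}-a(x_Z)\big)\,b(x_Z,y_i).
\]
Local validity, applied to each term, gives
\[
\big|\E_\calP[(\one_{X_I=y}-W_y)f]\big|\le2\rho K\tau\|f\|_\rho\qquad\text{for all functions $f$ of $x_Z$.}
\]
The same bound holds for $W'_y$, and when $|I|=1$.

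We use $\Delta_y=W_y-W'_y$ as the test function. Since $\|\Delta_y\|_\rho\le2\rho^2$, subtracting the two estimates gives $\E_\calP\Delta_y^2\le8\rho^3K\tau$. By \eqref{eq:transfer},
\[
\E_{\mathcal R}\Delta_y^2\le8\rho^3K\tau+8\rho^4K^2\tau\le16\rho^4K^2\tau .
\]
The two systems agree before and after $I$, and $\rho^2\le e$. Therefore
\[
\tv(\mathcal R,\mathcal R')=\tfrac12\sum_y\E_{\mathcal R}|\Delta_y|\le8\rho^2K\sqrt\tau\le24K\sqrt\tau .
\]

\paragraph{Step 4. The sequence of moves.}
Let $U_k$ be the prefix of $\prec$ of size $k$, and let $u_k$ be its last node. Start from the order $\prec^*$. For $k=n,n-1,\dots,1$, move $u_k$ to position $k$ by adjacent transpositions.

During phase $k$, the nodes of $U_{k-1}$ appear in their true relative order. The node $u_k$ is at or after its true position among them, and the remaining nodes follow in the order $\prec$. Hence every prefix has one of the forms $U_{k-1}\cap U^*$, $U_k\cap U^*$ or $U_{k'}$, and is closed.

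After each transposition, give the two exchanged nodes the tables from Step~1. All other nodes keep their sets of predecessors, so the system remains good. After at most $\binom n2$ moves the order is $\prec$. With $n$ further moves we replace the tables by the $m_v$. Step~3 and the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hide}}

The nodes of $B=\{b_1,\dots,b_t\}$ are independent fair coins. Put
\[
\sigma_l=(-1)^{X_{b_l}},\qquad \sigma^A=\prod_{l\in A}\sigma_l,\qquad \chi=\sigma_1\cdots\sigma_t,\qquad s=\sigma_1+\dots+\sigma_t .
\]
For a function $F$ of $\sigma$, let $\widehat F(A)$ be the coefficient of $\sigma^A$, and let $\|F\|_1=\sum_A|\widehat F(A)|$. The auxiliary nodes will depend only on $\sigma$ and on each other, through tables that do not depend on $B$. We call the other block nodes \emph{decoys}.

\begin{lemma}\label{lem:factor}
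Let $R\ge6t$ and $\eta=t!/(R+t)^t$. There are real quadratic polynomials $a_1(s),\dots,a_{t/2}(s)$ with $\|a_i\|_1\le3t/R$ such that $\prod_i(1+a_i)$ is a positive multiple of $1+\eta\chi$. Each of $1+a_i$ and $1-a_i$ has the form $(1-s/\zeta)(1-s/\zeta')$, with $\zeta,\zeta'\in\mathbb C$ of modulus at least $R/3$.
\end{lemma}

\begin{proof}
On the $t+1$ values of $s$, the function $\chi$ alternates between $1$ and $-1$. Its interpolating polynomial $\Lambda$ therefore has degree $t$ and has $t$ roots in $[-t,t]$. Taking the $t$-th difference with step $2$ shows that its leading coefficient has modulus $1/t!$. If $1+\eta\Lambda(\zeta)=0$, then $(|\zeta|+t)^t\ge t!/\eta$, and so $|\zeta|\ge R$.

Group the roots of $1+\eta\Lambda$ into conjugate pairs and real pairs, which is possible because $t$ is even. For each pair put $1+a_i=(1-s/\zeta)(1-s/\zeta')$. Then $\|a_i\|_1\le2t/R+t^2/R^2\le3t/R\le1/2$, so all factors are positive on the cube. For complex $s$ with $|s|\le R/3$ we have $|a_i(s)|\le7/9$, so $1-a_i$ has no root there.
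\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}(a)]
Take $R=6t$. Add nodes $h_i$ with tables $(1+a_i)/2$, and compute $Y=\prod_ih_i$ by a chain of AND nodes with two parents each. A decoy in block $l$ has the table $Y/2+(1-Y)X_{b_l}$. All tables have degree at most $2$, that is, rank at most $3$.

If $Y=0$, all nodes of a block are equal, so their joint law with the auxiliary nodes does not depend on $B$. If $Y=1$, then $\sigma$ has law $2^{-t}(1+\eta\chi)$ and the decoys are independent fair coins. Finally, $q\ge2^{-t}$ and $\eta\ge(7e)^{-t}$.
\end{proof}

Exact copies and AND nodes are not subcritical, so part (b) needs a different treatment of the event $Y=0$.

\begin{proof}[Proof of Theorem~\ref{thm:hide}(b)]
Take $R=t^{Ct}$, where $C$ is a sufficiently large absolute constant.

\paragraph{Step 1. Planting the parity.}
Put $Y_0=1$. For $i=1,\dots,t/2$, add a node $Y_i$ with table $Y_{i-1}(1+a_i)/2$, and let $Y=Y_{t/2}$. Then $q\ge2^{-t}$, and so $q\eta\ge t^{-\calO(t^2)}$.

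We maintain a set of \emph{flags} $z$, each a Boolean function of auxiliary nodes, and a function $F_z(\sigma)$ for each flag. The invariant is the following. For every value of the current auxiliary nodes that has positive probability, the conditional law of $\sigma$ is proportional to
\begin{equation}\label{eq:inv}
(1+\eta Y\chi)\,\exp\Big(\sum_z z\,F_z(\sigma)\Big).
\end{equation}
Initially the flags are the \emph{roots} $z_i=Y_{i-1}(1-Y_i)$, with
\[
F_{z_i}=\log(1-a_i)+\sum_{j<i}\log(1+a_j).
\]
Exactly one of $z_1,\dots,z_{t/2},Y$ equals $1$, so \eqref{eq:inv} follows from Bayes' rule and Lemma~\ref{lem:factor}.

\paragraph{Step 2. Cancelling interactions.}
A \emph{probe} attached to a flag $z$ is a new node $h$ with table
\begin{equation}\label{eq:probe}
z\,\big(\lambda+(1-\lambda)a\big),\qquad a=\pm\omega^{|A_1|}\sigma^{A_1}+\sum_{i=2}^m\omega^{|A_i|}\sigma^{A_i}.
\end{equation}
Here $A_1,\dots,A_m$ is a partition of a set $A$, called the \emph{scope} of the probe, and $\omega\ge0$ is its \emph{size}. We use two kinds of probe.
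\begin{itemize}
\item If $z$ is a root, then $\lambda=1/4$ and all parts are singletons.
\item Otherwise $\lambda=1/2$. All parts are singletons if $|A|$ is even, and exactly one part is a pair if $|A|$ is odd. In both cases $m$ is even.
\end{itemize}
If $z=0$, then $h=0$. If $z=1$, the likelihoods of $h=0$ and $h=1$ are proportional to $1-a$ and $1+\frac{1-\lambda}\lambda a$. Thus \eqref{eq:inv} is preserved if we make $h$ a new flag and set
\[
F_z\ \leftarrow\ F_z+\log(1-a),\qquad F_h=\log\Big(1+\frac{1-\lambda}\lambda a\Big)-\log(1-a).
\]
Only coefficients at subsets of $A$ are affected.

For the second kind of probe, $F_h$ is an odd function of the $m$ independent signs $\sigma^{A_i}$, while their product $\sigma^A$ is even. Hence
\begin{equation}\label{eq:drop}
\widehat F_h(A)=0\qquad\text{when }\lambda=1/2 .
\end{equation}
So this probe changes the coefficient at $A$ by the same amount for both of its outcomes.

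To \emph{process} a flag $z$, go through the sets $A$ with $|A|\ge2$ in order of decreasing cardinality. Whenever $\widehat F_z(A)\ne0$, attach a probe with scope $A$, and choose its sign and size so that this coefficient becomes zero. Step~3 shows that this is possible. Later probes do not affect the coefficient, so $F_z$ ends up affine. We process all flags, including the new ones.

Along a path of probes starting at a root, the scopes are nested. By \eqref{eq:drop}, they decrease strictly from the second probe onwards. Such a path has at most $t$ probes, and it is determined by the number of its scopes that contain each index. The construction therefore ends with at most $N=t(t+1)^t$ flags.

\paragraph{Step 3. The probes are weak.}
A \emph{term of size $\omega$} is a function $\pm\log(1+\sum_ic_i\sigma^{A_i})$, where the $A_i$ are disjoint and nonempty, and the complex numbers $c_i$ satisfy $|c_i|\le3\omega^{|A_i|}$ and $\sum_i|c_i|\le1/2$. Its coefficient at a nonempty set $A$ vanishes unless $A$ is a union of $j$ of the $A_i$. In that case the coefficient is an average of $j$-fold differences of the logarithm. The $j$-th derivative of $\log(1+\cdot)$ is at most $(j-1)!\,2^j$ in modulus on the disc of radius $1/2$. So the coefficient has modulus at most
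\begin{equation}\label{eq:coef}
(j-1)!\,2^j\,3^j\omega^{|A|}\le|A|!\,(6\omega)^{|A|}.
\end{equation}
By Lemma~\ref{lem:factor}, the function of a root starts as a sum of at most $t$ terms of size $1/R$. A probe of size $\omega\le1/(6t)$ starts with two terms of size $\omega$, and adds one such term to the flag it is attached to. Each $F_z$ is therefore always a sum of at most $2^{t+1}$ terms.

Consider a scope $A$ with $|A|=d$. Expanding $\log(1-a)=-\sum_ja^j/j$ shows that its coefficient at $A$ is $\mp\varphi(\omega)$. Here $\varphi$ is a power series with nonnegative coefficients, $\varphi(0)=0$, and
\[
\varphi(\omega)\ge(m-1)!\,\omega^d\ge(d-2)!\,\omega^d .
\]
Suppose that all terms contributing to $\widehat F_z(A)$ have size at most $\omega'$. Then $|\widehat F_z(A)|\le2^{t+1}d!\,(6\omega')^d$ by \eqref{eq:coef}. Put $g_d=13\cdot2^{(t+1)/d}$. Since $(13/6)^d\ge d(d-1)$, the intermediate value theorem gives a cancelling probe of size at most $g_d\omega'$, provided that $g_d\omega'\le1/(6t)$.

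Let $\Gamma_d=g_dg_{d+1}\cdots g_t$ and $\Gamma_{t+1}=1$. Let
\[
\Gamma=\Gamma_2\le13^t\,2^{(t+1)\ln t}=t^{\calO(t)}.
\]
We claim that a probe with $|A|=d$ has size at most $\Gamma_d/R$ if it is attached to a root, and at most $\Gamma\,\Gamma_d/R$ otherwise. We argue by induction along the construction. The contributing terms are the initial terms of $z$ and the terms added by probes at $z$ with strictly larger scope. At a root, all of them have size at most $\Gamma_{d+1}/R$. At any other flag, all of them have size at most $\Gamma\,\Gamma_{d+1}/R$. Indeed, either $z$ is itself attached to a root and has size at most $\Gamma/R$, or by \eqref{eq:drop} its scope has more than $d$ elements. For large $C$ we have $\Gamma^2/R\le1/(24t)$, so the proviso holds and the claim follows.

Up to a summand that does not depend on $\sigma$, the exponent in \eqref{eq:inv} is now $\sum_l\sum_z\widehat F_z(\{l\})\,z\,\sigma_l$, where
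\[
|\widehat F_z(\{l\})|\le\mu^*:=6\cdot2^{t+1}\Gamma^2/R .
\]

\paragraph{Step 4. Merging the linear terms.}
The signs $\sigma_l$ are now conditionally independent when $Y=0$. However, their conditional means depend on many flags, and a decoy cannot reproduce them with a low rank table. We reduce each mean to a function of two nodes.

Fix $l$. Suppose some summands of the exponent add up to $\Theta\sigma_l$, where $\Theta\ge0$ is a function of at most two auxiliary nodes. Let $\mu=\tanh\Theta$, and suppose that $\mu\le\beta/8$ for a constant $\beta\le1/8$. Add a node $w$ with table
\[
p_w=\frac\mu\beta\cdot\frac{1+\beta\sigma_l}{1+\mu\sigma_l}\ \le\ \frac17 .
\]
It has at most three parents. The factor $e^{\Theta\sigma_l}$ is proportional to $1+\mu\sigma_l$, and
\[
(1+\mu\sigma_l)\,p_w=\frac\mu\beta(1+\beta\sigma_l),\qquad(1+\mu\sigma_l)(1-p_w)=1-\frac\mu\beta .
\]
So adding $w$ replaces $\Theta\sigma_l$ by $\operatorname{artanh}(\beta)\,w\,\sigma_l$ in \eqref{eq:inv}.

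Let $L=\lceil\log_2N\rceil$ and $\beta_j=8\cdot16^j\mu^*$. For large $C$ we have $\beta_L\le1/8$. List the summands for $l$ that have a positive coefficient, and pad the list with zeros to length $2^L$. In round $0$, apply the operation to each summand separately, with $\beta=\beta_0$. In round $j=1,\dots,L$, apply it to disjoint pairs, with $\beta=\beta_j$. This is allowed because $\mu\le2\beta_{j-1}=\beta_j/8$. One summand remains, and we call its node $w_l^+$. Treat the negative coefficients in the same way, with $-\sigma_l$ in place of $\sigma_l$, to obtain $w_l^-$.

Given all auxiliary nodes, the law of $\sigma$ is now proportional to
\begin{equation}\label{eq:final}
(1+\eta Y\chi)\prod_{l=1}^t\big(1+\beta_L(w_l^+-w_l^-)\sigma_l\big).
\end{equation}
There are $\calO(tN)=t^{\calO(t)}$ auxiliary nodes.

\paragraph{Step 5. The decoys.}
Give each decoy in block $l$ the table $\frac12-\frac{\beta_L}2(w_l^+-w_l^-)$. Property~1 is then clear.

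Suppose $Y=0$. By \eqref{eq:final}, the block nodes are independent given the auxiliary nodes, and $b_l$ has the same conditional law as the decoys in its block. The law of the auxiliary nodes does not depend on $B$. This proves property~2.

Suppose $Y=1$. Then all $Y_i$ equal $1$ and all roots vanish. Hence all probes vanish, and so do all nodes $w$. The decoys are independent fair coins, and $\sigma$ has law $2^{-t}(1+\eta\chi)$. This proves property~3.

\paragraph{Step 6. Subcriticality.}
The nodes of $B$ have constant tables. The decoys have rank $2$ tables with $\max p-\min p\le1/8$. Each node $w$ has a single summand $Q_S$ with $|S|\le3$ and $\|Q_S\|_\infty\le1/7$.

The probes and the nodes $Y_i$ have tables $z(\lambda+(1-\lambda)a)$ with $\|a\|_1\le1/24$, where for $Y_i$ we take $z=Y_{i-1}$ and $\lambda=1/2$. Write such a table as
\[
\big(\lambda-(1-\lambda)\|a\|_1\big)\,z+(1-\lambda)\sum_Az\,\big(|\hat a(A)|+\hat a(A)\sigma^A\big).
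\]
All summands are nonnegative, and their maxima add up to at most $\lambda+2\|a\|_1\le1$. There are two cases. Either $z$ reads two nodes, $\lambda=1/4$ and $a$ is linear, or $z$ reads at most one node, $\lambda=1/2$ and $a$ is quadratic. In both cases every summand reads at most three nodes, and
\[
\sum_S|S|\,\|Q_S\|_\infty\le\tfrac12+6\|a\|_1\le\tfrac34 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

\begin{proof}
Let $M=\lfloor n/(2t)\rfloor$. Let $t$ be the largest even integer below $c\sqrt{\log n/\log\log n}$ in case (b), and below $c\log n$ in case (a). For a small constant $c$ and large $n$, there are at most $n/2$ auxiliary nodes and $q\eta>4/n$. Pad the network to $n$ nodes with constants. For $B\ne B'$,
\[
\tv(\calP_B,\calP_{B'})=q\eta/2>2/n .
\]
So a given output, whether a distribution or a DAG, is correct for at most one $B$.

Let $\calP_0$ be obtained from $\calP_B$ by making the block nodes uniform on the event $Y=1$. It does not depend on $B$. For a query $\phi$, let $\phi_1$ be the function of the block nodes obtained by fixing all other nodes to their values on $Y=1$. Then
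\[
\E_{\calP_B}\phi-\E_{\calP_0}\phi=q\eta\,\widehat{\phi_1}(B).
\]
By Parseval's identity, this exceeds $\xi$ in absolute value for at most $\xi^{-2}$ sets $B$.

Let the oracle answer $\E_{\calP_0}\phi$ whenever that answer is allowed. Fix the random choices of the algorithm. All but $T/\xi^2$ transversals then produce the same transcript, and hence the same output. Averaging over $B$ and over the random choices gives $(T/\xi^2+1)/M^t\ge1/2$. Since $M^t=n^{\Omega(t)}$, the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Put $t=s+1$, so that $q$, $\eta$ and the auxiliary tables depend only on $s$. The vector $(x,b)$ has density either $1$ or $1+\frac12\psi_B$ with respect to the uniform distribution, where $|B|=t$. Pad it with fair coins and split its coordinates at random into $t$ equal blocks. With probability at least $t!/t^t$, the set $B$ is a transversal. Replacing each example by a uniform one with probability $1-2\eta$ changes the coefficient $\frac12$ to $\eta$.

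Generate a sample as follows. With probability $q$, output such an example together with the auxiliary values for $Y=1$. Otherwise sample from $\calP_0(\,\cdot\mid Y=0)$. The sample has law $\calP_0$ in the first case, and law $\calP_B$ in the second case when $B$ is a transversal.

Run the learner with $\epsilon=q\eta/8$, enforcing its time bound on it and on its output $\calQ$. Let $\mathcal E=\{x:\calQ(x)>\calP_0(x)\}$. We have $\tv(\calP_B,\calP_0)=q\eta/2$. So if the learner succeeds on $\calP_B$, then
\[
\calP_B(\mathcal E)-\calP_0(\mathcal E)\ge\tv(\calQ,\calP_0)-\epsilon\ge q\eta/4 .
\]
In the first case the corresponding difference is zero for every event. We detect the gap with $\calO_s(1)$ fresh samples, and repeat with $\calO_s(1)$ independent splittings.
\end{proof}

\section{Sample and Time Complexity with the Black-box}\label{app:bb}

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
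Let $\tau=\epsilon/(2nK)$. By the chain rule, at most $n$ queries produce a full sample from $\calP$, or from $\calP$ conditioned on a partial assignment of positive probability.

For each of the at most $n^2$ pairs $(U,u)$ that the algorithm examines, draw fresh samples $x^1,\dots,x^N$ from $\calP$. For each $x^i$, draw $N$ samples $y^{ij}$ conditioned on agreeing with $x^i$ on $U\setminus\{u\}$. Put
\[
\hat J(U,u,p)=\frac1N\sum_{i=1}^N\Big|\frac1N\sum_{j=1}^N\big(y^{ij}_u-p(y^{ij})\big)\Big| .
\]
For fixed $p$, the outer summands are independent and lie in $[0,1]$. Their mean is within $N^{-1/2}$ of $J_{\rm bb}(U,u,p)$.

Both scores are $1$-Lipschitz in $p$ for the supremum norm. The set $\calT_{r,\gamma}$ lies in the unit ball of a space of dimension at most $(n+1)^r$. It therefore has a $(\tau/8)$-net with at most $(1+16/\tau)^{(n+1)^r}$ elements. By Hoeffding's inequality and a union bound, the choice
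\[
N=\calO\Big(\tau^{-2}\big((n+1)^r\log\tfrac1\tau+\log\tfrac n\delta\big)\Big)
\]
ensures $|\hat J-J_{\rm bb}|\le\tau/2$ for all examined pairs and all $p$, with probability at least $1-\delta/2$.

By \eqref{eq:peel}, some candidate has score zero in every round. So every selected rule has score at most $\tau$, and the system is $\tau$-valid. By Theorem~\ref{thm:valid}, its unrolled network is within $\epsilon/2$ of $\calP$.

Take $N_0=\calO(n^2\epsilon^{-2}(n+\log\frac1\delta))$. Hoeffding's inequality and a union bound over all nodes and all $2^n$ inputs give $\|\hat m_v-m_v\|_\infty\le\epsilon/(2n)$ for every $v$, except with probability $\delta/4$. Coupling node by node shows that this adds at most $\epsilon/2$ to the total variation distance. By Lemma~\ref{lem:sub}(i), all circuits have $\calO(K\log(nN_0/\delta))$ gates, except with probability $\delta/4$.

The algorithm makes $\calO(n^3N^2)$ queries, each for one sample. It solves at most $n^2$ linear programs, each of size polynomial in $N$ and $n^r$.
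\end{proof}

\section{Sample and Time Complexity with Observational Data}\label{app:obs}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Let $\tau=(\epsilon/(48n^2K))^2$ and $D=\lceil\ln(1/\tau)/\ln\rho\rceil=\calO(\log(n/\epsilon))$.

We first show that a system whose rules satisfy $J_{\rm obs}\le\tau$ is locally $\tau$-valid. Let $f_S$ be a function of $x_S$, with $S\subseteq\pred(u)$. If $|S|\le D$, the absolute Fourier coefficients of $f_S$ sum to at most $2^{D/2}\|f_S\|_\infty$, and so $|\E_\calP[(X_u-p_u)f_S]|\le\tau\|f_S\|_\infty$. If $|S|>D$, the same expectation is at most $\|f_S\|_\infty\le\tau\rho^{|S|}\|f_S\|_\infty$ in absolute value. Summing over an optimal decomposition proves local validity.

For $p\in\calT_{r,\gamma}$, the function $x_u-p$ has degree at most $r$, and its absolute Fourier coefficients sum to at most $1+2^{r/2}$. Estimate $\E_\calP\psi_B$ for all $|B|\le D+r$ to within
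\[
\xi=\frac{\tau\,2^{-D/2}}{2(1+2^{r/2})}=\poly(\epsilon/n),
\]
and define $\hat J$ from these estimates. Then $|\hat J-J_{\rm obs}|\le\tau/2$ for all arguments. The estimates need $n^{\calO(D)}$ statistical queries of tolerance $\xi$. Alternatively, $\calO(\xi^{-2}((D+r)\log n+\log\frac1\delta))$ samples give them with probability at least $1-\delta/2$.

By \eqref{eq:peel}, every selected rule has score at most $\tau$. By Theorem~\ref{thm:local}, the unrolled network is within $\epsilon/2$ of $\calP$. The averaging step is the same as in Appendix~\ref{app:bb}. Each linear program has size $n^{\calO(D)}$, which gives the running time.
\end{proof}

\begin{thebibliography}{}

\bibitem[Abbeel et~al., 2006]{abbeel2006}
Abbeel, P., Koller, D., and Ng, A.~Y. (2006).
Learning factor graphs in polynomial time and sample complexity.
{\em Journal of Machine Learning Research}, 7.

\bibitem[Anand and Jerrum, 2022]{anand2022}
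Anand, K. and Jerrum, M. (2022).
Perfect sampling in infinite spin systems via strong spatial mixing.
{\em SIAM Journal on Computing}, 51.

\bibitem[Barik and Honorio, 2019]{barik2019}
Barik, A. and Honorio, J. (2019).
Learning Bayesian networks with low rank conditional probability tables.
arXiv:1905.12552.

\bibitem[Bhattacharyya et~al., 2024a]{bhatt2024a}
Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. (2024a).
Learnability of parameter-bounded Bayes nets.
arXiv:2407.00927.

\bibitem[Bhattacharyya et~al., 2024b]{bhatt2024b}
Bhattacharyya, A., Gayen, S., George~John, P., Sen, S., and Vinodchandran, N.~V. (2024b).
Distribution learning meets graph structure sampling.
arXiv:2405.07914.

\bibitem[Blum et~al., 1994]{blum1994}
Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994).
Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
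In {\em Symposium on Theory of Computing}.

\bibitem[Bresler et~al., 2014]{bresler2014}
Bresler, G., Gamarnik, D., and Shah, D. (2014).
Structure learning of antiferromagnetic Ising models.
In {\em Advances in Neural Information Processing Systems}.

\bibitem[Bresler et~al., 2019]{bresler2019}
Bresler, G., Koehler, F., and Moitra, A. (2019).
Learning restricted Boltzmann machines via influence maximization.
In {\em Symposium on Theory of Computing}.

\bibitem[Brustle et~al., 2020]{brustle2020}
Brustle, J., Cai, Y., and Daskalakis, C. (2020).
Multi-item mechanisms without item-independence: Learnability via robustness.
In {\em Conference on Economics and Computation}.

\bibitem[Chickering et~al., 2004]{chickering2004}
Chickering, D.~M., Heckerman, D., and Meek, C. (2004).
Large-sample learning of Bayesian networks is NP-hard.
{\em Journal of Machine Learning Research}, 5.

\bibitem[Chow and Liu, 1968]{chow1968}
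Chow, C.~K. and Liu, C.~N. (1968).
Approximating discrete probability distributions with dependence trees.
{\em IEEE Transactions on Information Theory}, 14.

\bibitem[Comets et~al., 2002]{comets2002}
Comets, F., Fern\'andez, R., and Ferrari, P.~A. (2002).
Processes with long memory: Regenerative construction and perfect simulation.
{\em Annals of Applied Probability}, 12.

\bibitem[Gao and Aragam, 2021]{gao2021}
Gao, M. and Aragam, B. (2021).
Efficient Bayesian network structure learning via local Markov boundary search.
arXiv:2110.06082.

\bibitem[Kalikow, 1990]{kalikow1990}
Kalikow, S. (1990).
Random Markov processes and uniform martingales.
{\em Israel Journal of Mathematics}, 71.

\bibitem[Kearns, 1998]{kearns1998}
Kearns, M. (1998).
Efficient noise-tolerant learning from statistical queries.
{\em Journal of the ACM}, 45.

\bibitem[Kearns et~al., 1994]{kearns1994}
Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.~E., and Sellie, L. (1994).
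On the learnability of discrete distributions.
In {\em Symposium on Theory of Computing}.

\bibitem[Mesters et~al., 2026]{mesters2026}
Mesters, G., Ribot, A., Seigal, A., and Zwiernik, P. (2026).
Causal discovery under mean independence and linearity.
arXiv:2605.04381.

\bibitem[Mossel and Roch, 2006]{mossel2006}
Mossel, E. and Roch, S. (2006).
Learning nonsingular phylogenies and hidden Markov models.
{\em Annals of Applied Probability}, 16.

\bibitem[Valiant, 2015]{valiant2015}
Valiant, G. (2015).
Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem.
{\em Journal of the ACM}, 62.

\end{thebibliography}
\end{document}
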